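# Bayesian quantile regression with interpolated likelihood: no number of quantiles gives the root-n rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly interpolated density (LID) method of Feng, Chen and He fits many regression quantiles at once, with the aim of being more efficient than fitting them one at a time. One expects this aim to be met when the number $m$ of quantiles grows suitably with the sample size $n$. We show that, with the independent priors used by the method, no choice of $m$ even gives the root-$n$ rate. For smooth linear quantile models and $m\le n^{2/5}$, the posterior error, averaged over an interval of quantile levels, is at least $n^{-4/9-o(1)}$. With a continuous covariate, a polynomial loss persists until $m$ is well beyond $\sqrt n$. For all larger $m$, the normal prior is not washed out uniformly over intercepts of polylogarithmic size. The main cause of the loss is that the fitted quantile planes lock onto fine-scale noise in the sample.

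## 1. Introduction

Let $z_i=(x_i,y_i)$, $i=1,\ldots,n$, be independent observations whose conditional quantiles satisfy

$$
Q_{y_i}(\tau\mid x_i)=x_i^T\beta(\tau),\qquad 0<\tau<1. \tag{1.1}
$$

The ordinary regression quantile estimates each $\beta(\tau)$ separately, at the rate $n^{-1/2}$; see Koenker [11]. Since (1.1) holds at every level, pooling the levels can reduce the variance. Chen, Lin, Wang and Ying [5] obtained such a reduction for finitely many levels by a one-step estimator.

A Bayesian analysis needs a likelihood. Yu and Moyeed [17] used the asymmetric Laplace density at a single level. The resulting posterior has the root-$n$ rate, and Yang, Wang and He [16] showed how to correct its variance. Tokdar and Kadane [14] and Yang and Tokdar [15] modelled the whole curve $\beta$ with smooth priors. Feng, Chen and He [7] instead took the coefficients on a grid of levels as parameters and interpolated the conditional distribution function linearly between them. This is the LID method. They proved an approximation theorem for fixed $n$ and $m\to\infty$ under a smooth prior, and reported efficiency gains in simulations with independent normal priors.

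Hjort and Walker [9] studied the same likelihood without covariates. Posterior consistency for pyramid priors is treated there and, for regression, by Rodrigues, Dortet-Bernadet and Fan [13]. Misspecified step functions with a fixed number of steps typically have least false limits and cube-root asymptotics; see [9] and Banerjee and McKeague [2]. This leaves open the case of growing $m$, where the misspecification and the jumps both vanish.

Our main result is a lower bound on the contraction rate of the LID posterior, in the sense of Castillo [3], that holds at each smooth truth and is polynomially larger than $n^{-1/2}$. A second result covers all the remaining values of $m$. The proof treats the fitted planes as an elastic chain in a random environment. The idea of combining shift invariance with small perturbations of the environment comes from work on such models, in particular Dembin, Elboim, Hadas and Peled [6] and Otto, Palmieri and Wagner [12], and from Chatterjee [4]. Here the environment is a sample and the invariance is only approximate, so both ingredients have to be established anew.

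Section 2 defines the posterior and outlines the argument. Section 3 states the results, Section 4 compares LID with regression quantiles, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The LID posterior

Let $P_0$ be the law of $z=(x,y)$, with conditional distribution function $F_0$ and density $f_0$, and let $Y$ denote the whole sample. The covariate lies in a compact set $\mathcal X\subset\mathbb R^p$, its first coordinate is 1, and $E(xx^T)$ is nonsingular.

Put $\tau_j=j/m$, so that there are $m-1$ quantiles. For $b=(b_1,\ldots,b_{m-1})$, write $q_j=x^Tb_j$ and $\Delta_j=q_{j+1}-q_j$. The interpolated density is

$$
f_b(y\mid x)=\frac1{m\Delta_j}\qquad\text{on bin } j=\{q_j<y\le q_{j+1}\}.
$$

Below $q_1$ and above $q_{m-1}$ it has half-normal tails of fixed scale and mass $1/m$ each.

The prior $\pi$ is proportional to $\prod_j\pi_j(b_j)$ on the set

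$$
\Delta_j\ge(nm)^{-A}\quad\text{for all } j \text{ and all } x\in\mathcal X, \tag{2.1}
$$

where $A\ge2$ is an arbitrary constant. The $\pi_j$ are densities whose logarithms are bounded and Lipschitz on each bounded set, uniformly in $j$ and $n$. Constraint (2.1) differs in two ways from the noncrossing constraint in [7]: it is imposed on $\mathcal X$ rather than at the observed covariates, and it has a polynomially small tolerance. The posterior $\Pi(\cdot\mid Y)$ is proportional to $\prod_if_b(z_i)\,\pi(db)$.

The true parameter is $b^0_j=\beta(\tau_j)$. For an interval $I$ of levels, the error is measured by

$$
\|b-b^0\|_I=\frac1m\sum_{\tau_j\in I}|b_j-\beta(\tau_j)|.
$$

We omit $I$ when $I=(0,1)$. Throughout, $m=m_n$ is nonrandom.

### 2.2. Outline of the argument

We compare the posterior mass of a small neighbourhood of the truth with the masses of its translates. Deforming the data shows that the translates are nearly interchangeable in law. Hence the neighbourhood of the truth can rarely have a large lead over all of them.

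On the other hand, an undetectably small change in the law of the data greatly increases the mass of that neighbourhood relative to its translates. If it had nonnegligible mass with nonnegligible probability, it would therefore have a large lead too often.

## 3. Theoretical properties

### 3.1. A lower bound at each truth

**Assumption 3.1.** $I\subset(0,1)$ is a closed interval. The function $\beta$ is three times continuously differentiable near $I$, $x^T\beta'(\tau)$ is bounded away from zero on $\mathcal X\times I$, and $\beta'$ is not constant on $I$.

The last condition only excludes conditional densities that are all flat over this range of levels.

**Assumption 3.2.** For some $d\ge1$ there is an injective affine map $\xi\mapsto x(\xi)$ from $[0,1]^d$ to $\mathcal X$ such that the law of $x$ dominates a positive multiple of the image of Lebesgue measure.

This allows both continuous and discrete covariates to be present. Let $a_d=(3d+6)/(6d+11)>1/2$, and define

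$$
\rho_n=\begin{cases}
(nm)^{-1/3},& m\le n^{1/3},\\
(m/n)^{2/3},& n^{1/3}<m\le n^{2/5},\\
m^{-1}(m^5/n^2)^{1/(3d+8)},& n^{2/5}<m\le n^{a_d}.
\end{cases}
$$

**Theorem 3.1.** *Under Assumption 3.1 there is a constant $m_0$ with the following property. Suppose that $m_0\le m\le n^{2/5}$, or that Assumption 3.2 holds and $m_0\le m\le n^{a_d}$. Then, for every $\varepsilon>0$,*

$$
\Pi\big(\|b-b^0\|_I\le\rho_nn^{-\varepsilon}\mid Y\big)\to0\quad\text{in probability}.
$$

The proof is in Appendix A.2. The minimum of $\rho_n$ is $n^{-4/9}$ over the first two ranges and $n^{-1/2+1/(12d+22)}$ over all three. The tails of $f_b$ play no part in the proof, so better tail modelling does not remove the loss.

### 3.2. Finer grids

When $m$ is much larger than $\sqrt n$, the prior factors together outweigh the data.

**Theorem 3.2.** *Let every $\pi_j$ be $N(0,s_0^2I_p)$ with $s_0$ fixed. There is a constant $k_0$ such that the following holds for $\gamma_n=(\log n)^{k_0}$. If $y-\gamma_n$ is standard logistic and independent of $x$, then for every sequence $m\ge\sqrt n$,*

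$$
\limsup_{n\to\infty}E\,\Pi\big(\|b-b^0\|\le\min(m/n,\,1/\gamma_n)\mid Y\big)\le\tfrac12 .
$$

The proof is in Appendix A.3. The two theorems cover every choice of $m\ge m_0$.

**Corollary 3.1.** *Take the normal prior above and a design satisfying Assumption 3.2. Let $E_\gamma$ refer to the model in which $y-\gamma$ is standard logistic and independent of $x$. For every sequence $m\ge m_0$ and every $a<1/(12d+22)$,*

$$
\limsup_{n\to\infty}\ \inf_{|\gamma|\le\gamma_n}E_\gamma\,\Pi\big(\|b-b^0\|\le n^{-1/2+a}\mid Y\big)\le\tfrac12 .
$$

Indeed, Theorem 3.1 applies with $\gamma=0$ along those $n$ for which $m\le n^{a_d}$, and Theorem 3.2 applies along the others.

## 4. Comparison of LID with regression quantiles

Consider the two heteroscedastic normal models simulated in [7], with the lognormal covariate truncated to a bounded interval. Both satisfy Assumption 3.1 on every nondegenerate closed interval $I\subset(0,1)$, and Assumption 3.2 with $d=1$. Theorem 3.1 gives the following lower bounds.

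| $m$ | $n^{1/5}$ | $n^{1/3}$ | $n^{2/5}$ | $n^{1/2}$ | $n^{9/17}$ |
|---|---|---|---|---|---|
| $\rho_n$ | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-2/5}$ | $n^{-5/11}$ | $n^{-8/17}$ |

Regression quantiles have error $O_P(n^{-1/2})$ on $I$. By equivariance, this holds uniformly in the intercept. For LID, in contrast,

$$
n\int\frac1m\sum_{\tau_j\in I}|b_j-\beta(\tau_j)|^2\,d\Pi(b\mid Y)\ \ge\ n^{1/17-\varepsilon}
$$

with probability tending to one, for every $\varepsilon>0$ and all $m_0\le m\le n^{9/17}$. For $m\le n^{2/5}$, the exponent $1/17$ can be replaced by $1/9$.

In particular, no root-$n$ Bernstein–von Mises theorem holds for the coefficient process. Moreover, a credible set with posterior probability bounded away from zero and $\|\cdot\|_I$-diameter $O_P(n^{-1/2})$ has coverage tending to zero. Whenever such a set contains the truth, it lies, with probability tending to one, inside the ball in Theorem 3.1.

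## 5. Conclusion

With independent priors, the LID posterior loses a power of $n$ relative to ordinary quantile regression, and the loss cannot be tuned away through $m$. Regularization across levels, suggested in [7] as a way to improve efficiency, is thus a natural candidate for restoring the rate itself.

The results have three limits. They are lower bounds, and we do not prove that the exponents are sharp. They concern the posterior distribution and do not bound the error of the posterior mean. Finally, for $m>n^{a_d}$ we treat only the normal prior and a slowly moving intercept.

## Appendix: Technical details

The letters $c,C$ denote positive constants. Put $\psi(t)=e^t-1-t$ and $Z(A;Y)=\int_A\prod_if_b(z_i)\,\pi(db)$. Write $\langle\cdot\rangle_A$ for the posterior expectation given $Y$, conditional on $b\in A$, and $\nu g=\int g\,d\nu$.

### A.1. Two general lemmas

**Lemma A.1.** *Let a class of functions $g$ be indexed by boundedly many real parameters. Suppose that $t<g(z)$ can be decided from $t$, the parameters and boundedly many fixed functions of $z$, using boundedly many arithmetic operations, comparisons and exponentiations. Then, with probability tending to one, every bounded $g$ in the class satisfies*

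$$
\Big|\sum_ig(z_i)-nP_0g\Big|\le C\log n\,\{(nP_0g^2)^{1/2}+\|g\|_\infty\}.
$$

*Proof.* The scalar multiples of these functions form a VC-subgraph class of bounded dimension [1, Theorem 8.14]. For the members bounded by 1, this is the standard ratio bound, obtained by applying Talagrand's inequality on dyadic ranges of $P_0g^2$; see [8]. ∎

We apply this lemma to log density ratios on one bin, or part of one bin, at a time.

**Lemma A.2.** *Let $\nu=P'-P$. Samples $Y\sim P^n$ and $Y'\sim P'^n$ can be coupled so that the following holds. For a nonrandom set $A$ and a positive function $g$, put $\ell_b=\log(f_b/g)$ and $v=\sup_{b\in A}\int\psi(\ell_b)\,d|\nu|$. Then*

$$
\log\frac{Z(A;Y')}{Z(A;Y)}=\sum_i\log\frac{g(z_i')}{g(z_i)}+\log\langle e^{n\nu\ell_b}\rangle_A+O_P(1+nv).
$$

*Proof.* Couple each pair maximally. Then $N\sim\mathrm{Bin}(n,\alpha)$ pairs differ, and such pairs have marginals $\mu=\nu_-/\alpha$ and $\mu'=\nu_+/\alpha$. Condition on which pairs differ and on all the other observations. For any probability $\langle\cdot\rangle_*$ on $A$ determined by this information, let

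$$
D=\log\Big\langle\exp\sum_{i:\,z_i\ne z_i'}\{\ell_b(z_i)-\mu\ell_b\}\Big\rangle_* .
$$

Jensen's inequality gives $ED\ge0$. Since $\log\mu e^{\ell}-\mu\ell\le\mu\psi(\ell)$, we also have $Ee^D\le e^{Nv/\alpha}$. Hence

$$
E|D|\le2E\log(1+e^D)\le2+2Nv/\alpha. \tag{A.1}
$$

Now $|t|\le C\{\psi(t)^{1/2}+\psi(t)\}$ and $E|N-n\alpha|\le\min\{(n\alpha)^{1/2},2n\alpha\}$. So replacing $N\mu\ell_b$ by $n\alpha\mu\ell_b$ costs $O_P(1+nv)$, uniformly in $b$.

Thus, inside the logarithm of any such integral, the differing observations can be replaced by the factor $e^{n\alpha\mu\ell_b}$. The same holds for $Y'$ with $\mu'$. The identity $\alpha\mu+\nu=\alpha\mu'$ completes the proof. ∎

### A.2. Proof of Theorem 3.1

We fix the scales and then prove three lemmas. In this subsection $L$ denotes a nonrandom factor $n^{o(1)}$ that may change from line to line. By passing to subsequences, assume that $\log m/\log n\to a$ and that one of the following holds:

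- Case 1: $m\le n^{1/3}$.
- Case 2: $m>n^{1/3}$ and $a\le2/5$.
- Case 3: $a>2/5$.

Fix a small $\varepsilon>0$, and put

$$
\sigma=m^{-1}+(m/n)^{1/2},\qquad S=\rho_nn^{-2\varepsilon},\qquad r'=Sn^{-2\varepsilon},\qquad r=Sn^{-4\varepsilon}\ge n^{-1/2}.
$$

It suffices to show that $B=\{\|b-b^0\|_I\le r\}$ has vanishing posterior mass.

In Cases 1 and 2, let $w$ be a small constant and $V=\sigma(nmS)^{1/2}$. In Case 3, let

$$
w=(n\rho_n)^{2/3}/m,\qquad \eta=n^\varepsilon/(mS)\to0,\qquad V=(m\eta^d)^{1/2}.
$$

In all cases, for large $n$,

$$
S/w\le\sigma,\qquad T:=nS^2/w+mS+\sigma mS(nw)^{1/2}\le Ln^{-\varepsilon}V. \tag{A.2}
$$

In Cases 1 and 2 this follows from $\rho_n^3\le Lm\sigma^2/n$ and $mS\le Ln^{-2\varepsilon}$. In Case 3 it follows from

$$
n\rho_n^2/w\asymp\sigma m\rho_n(nw)^{1/2}\asymp\{m(m\rho_n)^{-d}\}^{1/2}\le V
$$

and the first of the inequalities

$$
m/n\le\rho_n\le C\sigma w,\qquad \sigma\le n^{-c}w,\qquad m\rho_n\sigma\le Cw,\qquad m(m\rho_n)^d\le n^{2/3-c}. \tag{A.3}
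$$

These compare monomials, so they need only be checked at the ends of the range. At $m=n^{2/5}$ we have $\rho_n=1/m$ and $w=1$. At $m=n^{a_d}$ we have $\rho_n=m/n$ and $w=m^{-1/3}$, and $a_d\le9/17$.

Choose closed intervals $I_0\subset I_1\subset I$, each in the interior of the next, such that $\beta'$ differs at the two ends of $I_0$. Define

$$
e_j=|b_j-b_j^0|,\qquad \delta_j=m\,|(b_{j+1}-b^0_{j+1})-(b_j-b_j^0)|.
$$

The first lemma shows that the fitted spacings are regular.

**Lemma A.3.** *For a suitable $L$, the posterior mass of the part of $B$ on which $\max_{\tau_j\in I_1}(e_j+\delta_j)>L\sigma$ tends to zero in probability.*

*Proof.* If $m\le n^{1/8}$, then $e_j\le mr$ and $\delta_j\le2m^2r\le2/m$ on $B$. Assume therefore that $m>n^{1/8}$. We use a Campanato-type iteration.

For a block $J$ of bins between knots $i<k$ in $I$, define its slope by

$$
s_J=m\{(b_k-b_k^0)-(b_i-b_i^0)\}/|J|.
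$$

Condition on all knots not strictly inside $J$, and suppose that $D=\sigma+|s_J|+e_i+e_k\le n^{-c}$. Put

$$
\kappa(b)=\frac m{|J|}\int_{\{q_i<y\le q_k\}}\psi\big(\log(f_b/f_0)\big)\,dP_0.
$$

On this region $|\log(f_b/f_0)|\le C\log n$ by (2.1). Use $t^2\le C(1+|t|)\psi(t)$, Lemma A.1 on each bin, and the Cauchy–Schwarz inequality. Simultaneously for all blocks and endpoints, the conditional log likelihood equals a constant plus

$$
-\frac{n|J|}m\big\{\kappa(b)+O(L\sigma\kappa(b)^{1/2}+L\sigma^2)\big\}. \tag{A.4}
$$

Let $\tilde b$ be obtained by interpolating the two endpoint errors linearly. Call this linear function $E(\tau)$, and let $u(\tau)=F_0(x^T\{\beta(\tau)+E(\tau)\}\mid x)$. Then $u'=1+O(D)$ and $u''=O(D)$. Hence, with $t_J(x)=mP_0(q_i<y\le q_k\mid x)/|J|$,

$$
f_0/f_{\tilde b}=t_J+O(D|J|/m+1/m),\qquad t_J=1+O(D). \tag{A.5}
$$

For $\phi(t)=t\log t-t+1$, this gives $\kappa(\tilde b)\le E_x\phi(t_J)+CD^2|J|/m+C\sigma D\le CD^2$.

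An $n^{-C}$-neighbourhood of $\tilde b$ has volume at least $n^{-C'|J|}$, while the inner knots range over a bounded set. So (A.4) shows that, with conditional posterior probability at least $1-n^{-3}$,

$$
\kappa(b)\le E_x\phi(t_J)+L\sigma D+CD^2|J|/m.
$$

Split $J$ into halves $J_1,J_2$, as equal as possible. Jensen's inequality gives $\kappa(b)\ge\sum_l(|J_l|/|J|)E_x\phi(t_{J_l})$. Since $\phi$ is strongly convex on bounded sets,

$$
E_x(t_{J_l}-t_J)^2\le L\sigma D+CD^2|J|/m.
$$

By (A.5), the same bound holds for $\tilde b$. Since $F_0$ is bi-Lipschitz here and $E(xx^T)$ is nonsingular, comparing the middle knots of $b$ and $\tilde b$ yields

$$
|s_{J_l}-s_J|\le L(\sigma D)^{1/2}+CD(|J|/m)^{1/2}.
$$

A union bound makes this valid for all blocks satisfying the condition on $D$.

For $b\in B$, there is a block containing $I_1$ whose endpoint errors are at most $Cr\le C\sigma$. Halve it repeatedly. Let $D_l$ be $\sigma$ plus the largest slope in the first $l$ generations. The endpoint errors in those generations are at most $CD_l$, so

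$$
D_{l+1}\le\{1+C(2/3)^{l/2}\}D_l+L(\sigma D_l)^{1/2}.
$$

There are $O(\log m)$ generations. Taking square roots and iterating gives $D_l\le L\sigma$ for every $l$, which also maintains the condition on $D$. The last generation consists of single bins. ∎

We next construct the sets to be compared. Let $\chi$ equal 1 on a fixed neighbourhood of $I_0$ and vanish outside a fixed compact subset of the interior of $I_1$. Let it be nonconstant only on two intervals of length $w$, with $|\chi'|\le C/w$ and $|\chi''|\le C/w^2$. Let $\mathcal T$ consist of the $j$ for which $\tau_j$ is within $w$ of those intervals.

There are at least $c/w$ disjoint choices of $\mathcal T$. For some nonrandom choice, therefore,

$$
E\int_B\sum_{j\in\mathcal T}(e_j+e_{j+1})\,d\Pi\le Cwmr.
$$

Let $B'$ be the part of $B$ where this sum is at most $wmS$ and the bound of Lemma A.3 holds. Then $\Pi(B\setminus B'\mid Y)\to0$ in probability.

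Put $\lambda=(nm)^{-1/2}/L_1$, where $L_1=n^{o(1)}$ will be chosen sufficiently large. A *cell* is obtained by confining the intercept of $b_j$ to one interval of a grid of mesh $\lambda$, for each even $j$ with $\tau_j\in I_0$, and fixing all other coordinates. Let $A_0$ be the union of the cells that meet $B'$.

In Cases 1 and 2, take $v=(1,0,\ldots,0)^T$. In Case 3, take $v$ with $x(\xi)^Tv=\xi_1$. Define

$$
h_j=S\chi(\tau_j)v,\qquad A_s=A_0+sh,\qquad G(s)=G(s;Y)=\log Z(A_s;Y).
$$

Fix an integer $K$, on which constants may now depend. Put $\bar e_j=S+e_j+e_{j+1}$ and $p_j=1+1_{\mathcal T}(j)/w$. For real $|s|\le2K$, $b\in A_s$ and $\tau_j\in I_1$,

$$
\begin{gathered}
\delta_j\le\min(L\sigma,n^{-c}),\qquad e_j\le\min(L\sigma,CmS),\qquad \delta_j^2\le L(\bar e_j+m/n),\\
\sum p_j\le Cm,\qquad \sum p_j\bar e_j\le CmS.
\end{gathered}\tag{A.6}
$$

For the bound on $\delta_j^2$ in Case 1, multiply $\delta_j\le L/m$ by $\delta_j\le m\bar e_j$.

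Call a random term *common* if it depends on neither $s$ nor $b$. Define the event that $A_0$ has a large lead:

$$
\mathcal L=\{G(0)\ge G(s)+n^{-\varepsilon/2}V\text{ for all integers }0<|s|\le K\}.
$$

**Lemma A.4.** $\limsup P_0^n(\mathcal L)\le1/K$.

*Proof.* Fix $t\in\{1,\ldots,K\}$. Form $Y'$ by moving each response to

$$
\Phi(y)=y+tS\,x^Tv\,\chi(F_0(y\mid x)).
$$

This map is increasing. Let $P'$ be the law of a moved observation.

*Step 1: moving the data.* For $b\in A_s$, $|s|\le K$, let

$$
g_b=\log\{f_{b+th}(\Phi(y)\mid x)\,\Phi'(y)/f_b(y\mid x)\}.
$$

On bin $j$ we have $|F_0(y\mid x)-\tau_j|\le C(\bar e_j+1/m)\le w/2$, by (A.3), (A.6) and $m\ge m_0$. So $g_b$ vanishes unless $j\in\mathcal T$.

If the moved point remains in bin $j$, then

$$
g_b=\log\Phi'-\log\{1+tx^T(h_{j+1}-h_j)/\Delta_j\}=O\Big(\frac Sw\Big\{L\sigma+\frac{\bar e_j+1/m}w\Big\}\Big).
$$

Otherwise the point lies within $CS\bar e_j/w=o(1/m)$ of an edge and moves to an adjacent bin, so $|g_b|\le L\sigma$. Apply Lemma A.1 to these pieces and sum over $\mathcal T$ using (A.6). Uniformly in $b$,

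$$
\Big|\sum_ig_b(z_i)-nP_0g_b\Big|\le L(nm)^{1/2}S\Big(\sigma+\frac{S+1/m}w\Big)+L\sigma mS(nw)^{1/2}\le LT.
$$

Translating the parameter by $th$ changes the log prior by $O(mS)$.

*Step 2: restoring the law.* Couple $Y'$ with $Y''\sim P_0^n$ by Lemma A.2, taking $g=f_{b^0}$. On bin $j$ of any $b\in A_{s+t}$, the densities of $P'$ and $P_0$ differ by at most $CSp_j$.

If a point of this bin lies in bin $j'$ of $b^0$, then $|\ell_b|\le C(\delta_j+|j-j'|/m)$. Here $|j-j'|\le C(m\bar e_j+1)$, and $j'\ne j$ on at most a fraction $Cm\bar e_j$ of the bin. Thus the integral of $\ell_b^2$ over the bin is at most $C(\delta_j^2+\bar e_j)/m$. By (A.6), the error in Lemma A.2 is $O_P(LT)$.

The two deterministic terms from Steps 1 and 2 combine, for $b\in A_s$, into

$$
nP_0g_b+n(P_0-P')\ell_{b+th}=nP_0\log(f_{b+th}/f_b)+\text{constant}.
$$

*Step 3: the expected log likelihood.* Fix $x$ and write

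$$
k_j=x^Th_j,\quad f_j=f_0(q_j\mid x),\quad u_j=F_0(q_j\mid x),\quad P_j=u_{j+1}-u_j,\quad a_j=f_{j+1}k_{j+1}-f_jk_j.
$$

Differentiating $-\sum_jP_j\log(m\Delta_j)$ in the direction $h$ and summing by parts gives

$$
-\sum_ja_j\log(mP_j)+\sum_jk_j\{\Omega(q_j,\Delta_j)-\Omega(q_j,-\Delta_{j-1})\}. \tag{A.7}
$$

Here $\Omega(q,\Delta)=f_0(q)\psi(\log\{\bar f/f_0(q)\})$, and $\bar f$ is the mean of $f_0$ between $q$ and $q+\Delta$. The derivatives of $\Omega$ in $q$ and $\Delta$ are $O(\Delta^2)$ and $O(|\Delta|)$. So the second sum differs from its value at $b^0$ by $O(S\sum\bar e_j/m)=O(S^2)$.

For the first sum, let $a_j^0$ be the value of $a_j$ at $b^0$. The smoothness of $f_0$ and $\chi$ gives

$$
|a_j^0|\le\frac{CSp_j}m,\qquad |a^0_j-a^0_{j-1}|\le\frac{CSp_j}{m^2w},\qquad |a_j-a_j^0|\le\frac{CSp_j}m(\delta_j+\bar e_j).
$$

Also $mP_j-1=m\{(u_{j+1}-\tau_{j+1})-(u_j-\tau_j)\}=O(\delta_j+\bar e_j)$. Expand the logarithm, and sum the term $\sum a_j^0(mP_j-1)$ by parts. The first sum in (A.7) is then bounded by

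$$
\frac{CS}{mw}\sum p_j\bar e_j+\frac{CS}m\sum p_j(\delta_j+\bar e_j)^2\le\frac{LT}n.
$$

Integrating along the segment from $b$ to $b+th$ shows that $nP_0\log(f_{b+th}/f_b)$ is a constant plus $O(LT)$.

The three steps give

$$
G(s+t;Y'')=G(s;Y)+\text{common}+O_P(LT),\qquad |s|\le K.
$$

By (A.2), the probability that $t$ is the unique maximizer of $G$ over $\{1,\ldots,K\}$ is at least $P_0^n(\mathcal L)-o(1)$. These $K$ events are disjoint. ∎

**Lemma A.5.** *For a constant $C_0$, let $\mathcal E=\{G(0)\ge G(s)-C_0\text{ for all integers }|s|\le K\}$. Then $P_0^n(\mathcal E)\le P_0^n(\mathcal L)+o(1)$.*

*Proof.* We construct two coupled samples, each with law within $o(1)$ of $P_0^n$ in total variation. Passing from the first to the second will increase every $G(0)-G(s)$, $s\ne0$, by at least $V/L$, with probability tending to one. This proves the lemma.

The perturbations of $P_0$ have the form $\nu=\partial_y\Gamma(x,y)\,dy\,\mu(dx)$, where $\mu$ is at most the law of $x$. Integration by parts gives

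$$
n\nu\log f_b=n\int\sum_j\Gamma(x,q_j)\,\omega_j\,d\mu,\qquad \omega_j=\log(\Delta_j/\Delta_{j-1})=O(L\sigma). \tag{A.8}
$$

Call $j$ *exceptional* for $b\in A_s$ if $|b_j-b_j^0-sh_j|>r'$. At most $Cmn^{-2\varepsilon}$ indices in $I_1$ are exceptional. The index $l$ ranges over $\tau_l\in I_0$, and $q_l^0=x^T\beta(\tau_l)$. Let $H$ be a smooth function, equal to 1 on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. In Cases 1 and 2, $\mu$ is the law of $x$.

**Case 1.** Let $\varsigma(x)$ be the sign of $\sum_l\omega_l$ at $b^0$, and let $c_m$ be the expectation of the absolute value of that sum. The sum telescopes, so the choice of $I_0$ gives $c_m\ge c$ for $m\ge m_0$. Take

$$
\Gamma=\theta S\varsigma(x)\sum_lH\{(y-q_l^0)/S\},\qquad \theta=\frac{(nmS)^{-1/2}}{\log n},\qquad W=n\theta S\asymp\frac V{\log n}.
$$

Then $n\chi^2(P_0+\nu,P_0)\le Cn\theta^2mS\to0$, so the two sampling laws merge.

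By (A.8), uniformly on $A_s$ and also at $b^0+sh$,

$$
n\nu\log f_b=W\{c_m1_{\{s=0\}}+o(1)\}.
$$

Indeed, a nonexceptional knot $l$ has $H=1$ if $s=0$ and $H=0$ otherwise. The sum telescopes, and exceptional knots alter it by at most $Lmn^{-2\varepsilon}\sigma=o(1)$.

Apply Lemma A.2 on $A_s$ with $g=f_{b^0+sh}$. On the part of the support of $\nu$ near $q_l^0$, we have $|\ell_b|\le C(\delta_{l-1}+\delta_l)$ if $l$ is nonexceptional, and $|\ell_b|\le\min(C,L\sigma)$ always. By (A.6), the error is

$$
O_P\{1+LW(mS+m^2/n+n^{-2\varepsilon})\}=o_P(W).
$$

Since $\log(g/f_0)=O(1/m)$, the sum involving $g$ in that lemma equals $n\nu\log g+\text{common}+O_P(W^{1/2})$. Hence $G(0)-G(s)$ increases by $W(c_m+o_P(1))$, as required.

**Random perturbations for Cases 2 and 3.** Set $\eta=1$ in Case 2, and define $\theta$ by

$$
W:=n\theta^2\eta^d=(m\eta^d)^{1/2}/\log n.
$$

In Case 2, index the perturbations by $a=l$ and take

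$$
\Gamma_a=(\theta/m)H\{C_1m(y-q_l^0)\}.
$$

Choose $C_1$ so large that, for each $x$, the supports are disjoint and each contains at most one $q_j$.

In Case 3, let $\mu$ be the measure in Assumption 3.2. Fill $[0,c_0]^d$ with disjoint cubes of side $\eta$ and centres $\xi_\alpha$, where $c_0$ is small relative to $1/K$. Let $\varphi_\alpha$ be a fixed nonnegative smooth bump rescaled to cube $\alpha$. Let $\Psi$ be smooth, compactly supported and positive on $[0,1]$, with $\int\Psi=0$. For $a=(\alpha,l)$, take

$$
\Gamma_a=\frac\theta m\,\varphi_\alpha(\xi)\,\Psi\Big(\frac{y-q_l^0}{\Delta_l^0(x(\xi_\alpha))}\Big),
$$

where $\Delta_l^0$ is the spacing of $b^0$.

Let $\nu_a$ be the corresponding measures and let $\zeta_a$ be independent uniform signs. Given the signs, sample from $P_0+\sum\zeta_a\nu_a$. There are $O(m\eta^{-d})$ indices, and the Gram matrix $M$ of the $d\nu_a/dP_0$ has norm at most $C\theta^2\eta^d/m$. The usual second-moment calculation [10] shows that the mixture over signs satisfies

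$$
1+\chi^2=E(1+\zeta^TM\zeta')^n\le\exp\{CW^2/(m\eta^d)\}\to1. \tag{A.9}
$$

Put $X_a(b)=n\nu_a\log f_b$, $X=\sum\zeta_aX_a$ and $\Lambda_s(U)=\log\langle e^U\rangle_{A_s}$. The posterior here is that of the original sample, which is independent of the signs. By Lemma A.2 with $g=f_0$, the perturbation changes $G(s)$ by

$$
\Lambda_s(X)+\text{common}+O_P(1+L\theta m). \tag{A.10}
$$

The argument for (A.1), applied to the signs, shows that

$$
\sup_{A_s}\sum_aU_a^2\le N\quad\Longrightarrow\quad\Lambda_s\Big(\sum_a\zeta_aU_a\Big)=O_P(1+N). \tag{A.11}
$$

By (A.8), $|X_a|\le Ln\theta\sigma\eta^d/m$, so $\sum X_a^2\le LW$. We claim that, with probability tending to one,

$$
\Lambda_0(X)\ge W/L. \tag{A.12}
$$

*Proof of (A.12).* Conditionally on a cell, the free intercepts are independent, and each $X_a$ is a sum of functions of one intercept.

First, the conditional density of each intercept is within a constant factor of the uniform density. To see this, let $g=\log(f_{b'}/f_b)$, where one intercept is moved by at most $\lambda$. Then

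$$
\|g\|_\infty\le L\sigma,\qquad \int|g|\,dy\le C\lambda,\qquad \int g^2dy\le Cm\lambda^2+L\sigma^2\lambda.
$$

Also $\int gf_b\,dy=-\int\psi(g)f_b\,dy$ and $|f_b-f_0|\le L\sigma$ on the two bins. Hence $n|P_0g|\le Cnm\lambda^2+Ln\sigma\lambda$. For sufficiently large $L_1$, Lemma A.1 gives $|\sum_ig(z_i)|\le1$ uniformly.

Call an even $j$ *usable* in a cell if $\tau_j$ lies in the middle third of $I_0$ and $j$ is nonexceptional somewhere in the cell. There are at least $cm$ usable indices. For these, $e_{j-1},e_j,e_{j+1}\le2r'$ throughout the cell. Let $D_{aj}$ be the derivative of $X_a$ with respect to the intercept of $b_j$. With suprema and infima taken over the cell, we have

$$
\sum_a\sup|D_{aj}|\le Cn\theta,\qquad \sum_a\inf D_{aj}^2\asymp\sum_a\sup D_{aj}^2\asymp n^2\theta^2\eta^d. \tag{A.13}
$$

In Case 2 this follows from $X_l=(n\theta/m)E_x\omega_l$ for $|l-j|\le1$.

In Case 3, $m\eta r'\to0$, so the relevant arguments of $\Psi$ vary by $o(1)$ over a cube. Put $t=mF_0(q_j\mid x(\xi_\alpha))$, evaluated at any point of the cell. Differentiating (A.8) shows that $D_{aj}$ is a factor of exact order $n\theta\eta^d$ times

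$$
\Psi(t-l-1)-2\Psi(t-l)+\Psi(t-l+1)+o(1).
$$

It vanishes for all but $O(1)$ values of $l$ for each $\alpha$. The sum over $l$ of the squared second differences is continuous and periodic in $t$. It is also positive, since a nonzero finitely supported sequence cannot have all its second differences zero. This proves (A.13).

Let $Q_j$ be the conditional covariance matrix of the contributions of intercept $j$ to the vector $(X_a)$. By (A.13), $\operatorname{tr}Q_j\asymp W/(mL_1^2)$. The contribution of that intercept to $X$ oscillates by at most $Cn\theta\lambda=o(1)$.

Use $\log Ee^U\ge EU+c\operatorname{Var}U$ for the usable intercepts, and Jensen's inequality for the other intercepts and across cells. This gives

$$
\Lambda_0(X)\ge\langle X\rangle_{A_0}+c\,\zeta^TQ\zeta,\qquad Q=\Big\langle\sum_{j\text{ usable}}Q_j\Big\rangle_{A_0}.
$$

Here $\operatorname{tr}Q\asymp W/L_1^2$. In a given cell each $a$ occurs in $O(1)$ of the $Q_j$, so $\|Q\|\le C\operatorname{tr}Q/m$. Since $\operatorname{Var}(\zeta^TQ\zeta)\le2\|Q\|\operatorname{tr}Q$, the quadratic form equals $(1+o_P(1))\operatorname{tr}Q$. Finally, $\langle X\rangle_{A_0}=O_P\{(LW)^{1/2}\}$ and $W\ge n^c$. This proves (A.12).

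**Case 2.** The sample just constructed is the first of our two samples. For the second, keep the same signs and add

$$
\vartheta(\theta/m)H\{(y-q_l^0)/S\},\qquad \vartheta=(mS)^{1/2}\to0,
$$

to $\Gamma_l$. The added density is $O(\theta/\vartheta)=o(1)$, its squared norm is $O(\theta^2/m)$, and its total variation is $O(\theta\vartheta/m)$. So (A.9) and the error bound in (A.10) remain valid.

By (A.8), the addition changes $X_l$ on $A_s$ by $\vartheta(1_{\{s=0\}}X_l+R_l)$, where $R_l=0$ for nonexceptional $l$. Thus $\sum R_l^2\le Ln^{-2\varepsilon}W$. With $R=\sum\zeta_lR_l$, (A.11) shows that $\Lambda_s(X)$ and $\Lambda_s(X\pm n^\varepsilon R)$ are $O_P(LW)$. Convexity gives

$$
\Lambda_s(X+\vartheta R)-\Lambda_s(X)\le\vartheta n^{-\varepsilon}\{\Lambda_s(X+n^\varepsilon R)-\Lambda_s(X)\},
$$

$$
\Lambda_0(X+\vartheta X+\vartheta R)-\Lambda_0(X)\ge\vartheta\Lambda_0(X)+\vartheta n^{-\varepsilon}\{\Lambda_0(X)-\Lambda_0(X-n^\varepsilon R)\}.
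$$

By (A.12), $G(0)-G(s)$ increases by at least $\vartheta W/L$, and $\vartheta W\asymp V/\log n$. The error in (A.10) is negligible because $\theta m/V\le C(m/n)^{1/4}$.

**Case 3.** We compare the original sample with the perturbed one. By (A.3), $\theta m\le n^{-c}W$. In view of (A.10)–(A.12), it suffices to show that

$$
\sum_aX_a^2\le Ln^{-2\varepsilon}W\qquad\text{on }A_s,\ s\ne0. \tag{A.14}
$$

Suppose that a nonexceptional knot $j$ contributes to $X_{(\alpha,l)}$ in (A.8). Then $|\tau_j-\tau_l|\le C(Kc_0S+r'+1/m)$, with $C$ independent of $K$ and $c_0$. Hence the derivative of $q_j-q_l^0$ in $\xi_1$ is $sS+O(Kc_0S+r'+1/m)$, which is at least $S/2$ in absolute value.

The argument of $\Psi$ is therefore affine in $\xi_1/\eta$, with slope of order $mS\eta=n^\varepsilon$. The function $\varphi_\alpha\omega_j$ has derivative $O(L\sigma)$ in this variable, and $\Psi$ has a compactly supported primitive. One integration by parts bounds the contribution of $j$ by $Ln^{-2\varepsilon}n\theta\sigma\eta^d/m$. Only $O(n^\varepsilon)$ such knots contribute, since they lie within $CS\eta$ of $q_l^0$ at $\xi_\alpha$. Squaring and summing over $a$ gives (A.14) for the nonexceptional part.

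The exceptional part of each $X_{(\alpha,l)}$ is at most $Ln\theta\sigma\eta^d/m$ in absolute value. For fixed $\alpha$, the sum over $l$ of these absolute values is at most $Cmn^{-2\varepsilon}$ times that bound. Multiplying the two bounds and summing over $\alpha$ completes the proof of (A.14). ∎

We can now finish the proof of Theorem 3.1. Fix $\delta>0$. If $\Pi(B\mid Y)\ge2\delta$ and $\Pi(B\setminus B'\mid Y)\le\delta$, then $Z(A_0;Y)\ge\delta Z(A_s;Y)$ for every $|s|\le K$. So $\mathcal E$ holds with $C_0=\log(1/\delta)$. Lemmas A.4 and A.5 give

$$
\limsup_{n\to\infty} P_0^n\{\Pi(B\mid Y)\ge2\delta\}\le1/K.
$$

Since $K$ is arbitrary, the theorem follows. ∎

### A.3. Proof of Theorem 3.2

Here $L$ denotes a power of $\log n$ that does not depend on $k_0$. Subtract $\gamma_n$ from the responses and the intercepts. The truth is then standard logistic, and the prior mean of each $b_j$ is $-\gamma_nv$, where $v=(1,0,\ldots,0)^T$. Put

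$$
r=\min(m/n,1/\gamma_n),\qquad B=\{\|b-b^0\|\le r\},\qquad \ell_b=\log(f_b/f_0),\qquad \kappa(b)=P_0\psi(\ell_b).
$$

We first show that $A_0=B\cap\{\kappa\le Lm/n\}$ satisfies $\Pi(B\setminus A_0\mid Y)\to0$ in probability. On $B$ we have $|b_j|\le Cm$, $q_1\le C$ and $q_{m-1}\ge-C$. Therefore $|\ell_b|\le C\{\log(nm)+y^2\}$. For $m\ge n$ this already gives $A_0=B$.

For $m<n$, truncate at $|y|\le3\log n$ and apply Lemma A.1 to each bin and each tail. Uniformly on $B$,

$$
\sum_i\ell_b(z_i)=-n\kappa(b)+O\{L(nm\kappa(b))^{1/2}+Lm\}.
$$

Within $n^{-C}$ of $b^0$, bin $j$ contributes $O(m^{-1}\min(j,m-j)^{-2})$ to $\kappa$, and each tail contributes $O(1/m)$. There, $\kappa\le C/m\le Cm/n$. This neighbourhood has prior mass at least $e^{-Lm}\pi(B)$, because the log prior density on $B$ exceeds its value at $b^0$ by at most $C(\gamma_n+\log m)mr\le Lm$. The assertion about $A_0$ follows.

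Let $S=5r$, and obtain $A_1$ from $A_0$ by lowering all intercepts by $S$. Let $Z^\circ$ refer to the normal prior centred at $-Sv/2$, and put

$$
D(Y)=\log\{Z^\circ(A_0;Y)/Z^\circ(A_1;Y)\}.
$$

The ratio of the actual prior to this one is proportional to $\exp\{-(\gamma_n-S/2)\sum_jb_{j1}/s_0^2\}$. The sum of the intercepts is at least $-mr$ on $A_0$ and at most $-2mr$ on $A_1$. Hence, for fixed $\delta>0$ and large $n$,

$$
\Pi(A_0\mid Y)\ge\delta\quad\Longrightarrow\quad D(Y)\ge c\gamma_nmr. \tag{A.15}
$$

The reflection $y\mapsto-S-y$, $b_j\mapsto-Sv-b_{m-j}$ exchanges $A_0$ and $A_1$. It preserves the likelihood and the recentred prior. So the reflected sample $Y'$ satisfies $D(Y')=-D(Y)$.

Couple $Y'$ with $Y''\sim P_0^n$ by Lemma A.2, with $g=f_0$. Here $d\nu=S\varphi(y)\,dP_0$, where $\varphi$ is monotone, bounded and Lipschitz, uniformly in $S\le1$. For $b\in A_0\cup A_1$ we have $\kappa(b)\le Lm/n$, since $\psi(t+u)\le C\{\psi(t)+u^2\}$ for $|u|\le1$.

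Also $\int\varphi f_b\,dy=m^{-1}\sum_j\varphi(q_j)+O(1/m)$, and the same formula holds for $f_0$ with the true quantiles. Consequently,

$$
|n\nu\ell_b|=nS\,\Big|E_x\int\varphi(f_b-f_0)\,dy-P_0\{\varphi\psi(\ell_b)\}\Big|\le CnS\Big(S+\frac1m+\frac{Lm}n\Big)\le Lmr.
$$

The error in Lemma A.2 is also $O_P(Lmr)$. Thus

$$
D(Y'')=-D(Y)+O_P(Lmr).
$$

Choose $k_0$ so that $\gamma_n/L\to\infty$. Since $Y$ and $Y''$ have the same law, $P(D\ge c\gamma_nmr)\le P(D<0)+o(1)$. The two events are disjoint, so the first has limiting probability at most $1/2$. Combining this with (A.15) and letting $\delta\downarrow0$ proves the theorem. ∎
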